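\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bN}{\mathbf{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Backstepping without hysteresis:\\ static feedback laws and a parity obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth single-input systems in which a subsystem is driven through an integrator, and also directly through a perturbation that is bounded in the input and vanishes with it. This perturbation obstructs backstepping, and hybrid feedback laws have been proposed to get around it. We ask whether their logic variable is needed. Assuming that the unperturbed subsystem has a global, locally exponential stabilizer and that the linearized system is stabilizable, we attach an integer $\nu$ to the linearization. If $\nu=0$, a smooth static global stabilizer exists however large the perturbation is, and it can join a given local exponential stabilizer to a given backstepping controller. If $\nu$ is odd and the set of equilibria has no compact component, no continuous global stabilizer joins them. In the plane, if the perturbation is dominated at infinity, an odd $\nu$ excludes every continuous global stabilizer. Even nonzero values of $\nu$, which require dimension at least four, are left open.
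\end{abstract}

\section{Introduction}

Backstepping \cite{KKK} turns a stabilizer of a subsystem into a stabilizer of the same subsystem driven through an integrator. When the input also enters the subsystem, the design leads to an implicit equation in the input. Stein Shiromoto, Andrieu and Prieur \cite{SAP} treat such a term as a disturbance. They steer the state near a compact set by backstepping, assume that this set lies in the basin of a local controller, and switch between the two controllers with a hysteresis. Whether a static feedback could do the same job is not decided there, even for their example.

In this work we relate this question to the linearization at the origin. The perturbation may reverse the direction in which the input acts on a real unstable mode, and we let $\nu$ be a signed count of the reversed modes. Under the assumptions of Section~\ref{sec:problem}, the hysteresis can be removed when $\nu=0$, without any smallness or inclusion condition. When $\nu$ is odd and the set of equilibria has no compact component, it cannot. The example of \cite{SAP} depends on a parameter $\theta$ and is stabilized there by a hybrid law for $\theta=0.1$. It turns out to have a smooth static global stabilizer for every $\theta>-1$, and no continuous one for any $\theta<-1$.

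The problem of uniting a local and a global controller is studied in \cite{PP,Prieur}, where hybrid solutions are given and a continuous solution is shown to be impossible in general, because it may be forced to create equilibria. Here the two controllers can always be joined without creating an equilibrium, so the obstruction is of another kind. It is also invisible to the necessary conditions for local stabilization \cite{Brockett83,Coron,CJ}, since our systems are locally stabilizable. The continuous uniting results of \cite{PEKK,AP,GBC} concern systems that are affine in the input.

Several of our tools are classical. The feedback oscillates rapidly in the state, as in convex integration \cite{Gromov}, and plays the role that dither plays in time \cite{ZS}. The integer $\nu$ is akin to the Cauchy index, which separates the components of spaces of linear systems \cite{Brockett76}. The obstructions use the secant homotopy of \cite{KZ}, which Kvalheim \cite{Kvalheim} has applied to families of stable vector fields.

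Section~\ref{sec:problem} gives the setting and Section~\ref{sec:results} the results. Section~\ref{sec:linear} treats the linearized problem on which they rest. Examples are in Section~\ref{sec:illustration}, proofs in Section~\ref{sec:proofs}, and open points in Section~\ref{sec:conclusion}.

{\small\textbf{Notation.} Smooth means $\mathcal C^\infty$. The differential of $W$ is $\partial W$, and $L_XW=\partial W\cdot X$. A cutoff is a smooth function with values in $[0,1]$. Periodic means of period one, and means are taken over a period. We write $s-M$ for $sI-M$.}

\section{Problem statement}\label{sec:problem}

\emph{A. Class of systems.} Let $n\ge2$, $x=(x_1,x_2)\in\R^{n-1}\times\R$, $u\in\R$, and consider
\begin{equation}\label{eq:sys}
\dot x_1=f_1(x)+h_1(x,u),\qquad \dot x_2=u,
\end{equation}
where $f_1$ and $h_1$ are smooth, $f_1(0)=0$ and $h_1(x,0)=0$ for all $x$. In \cite{SAP} the second equation is $\dot x_2=f_2(x)u+h_2(x,u)$. If its right-hand side is smooth and is a diffeomorphism in $u$, we obtain \eqref{eq:sys} by taking it as the new input and moving into $f_1$ the value of $h_1$ at zero input. We do not treat other $h_2$.

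For $\lambda\in[0,1]$, let $f^\lambda(x,u)=(f_1(x)+\lambda h_1(x,u),u)$. Thus $f^1$ is \eqref{eq:sys} and $f^0$ is the unperturbed system. With $A=\partial_{x_1}f_1(0)$, $b=\partial_{x_2}f_1(0)$ and $c=\partial_uh_1(0,0)$, the linearization of $f^\lambda$ is $Fx+G_\lambda u$, where
\[
F=\begin{bmatrix}A&b\\0&0\end{bmatrix},\qquad G_\lambda=\begin{bmatrix}\lambda c\\1\end{bmatrix}.
\]

\emph{B. Preliminaries.} A \emph{Lyapunov function} of a vector field $X$ on $\R^n$ is a smooth, proper, positive definite $W$ with $L_XW<0$ away from the origin. By Kurzweil's theorem \cite{Kurzweil}, a continuous field has one if and only if the origin is globally asymptotically stable. A continuous $\varphi:\R^n\to\R$ is a \emph{global stabilizer} if this holds for $f^1(x,\varphi(x))$.

Suppose that $(A,b)$ is stabilizable. Let $\mu_1\ge\dots\ge\mu_r>0$ be the real positive eigenvalues of $A$, repeated according to algebraic multiplicity. Each has a unique left eigenvector $w_j$ with $w_jb=1$. The row $(\mu_jw_j,1)$ is a left eigenvector of $F$, and its product with $G_\lambda$ is $1+\lambda\mu_jw_jc$. We therefore call $\mu_j$ \emph{reversed} if $1+\mu_jw_jc<0$, and define the \emph{index}
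\begin{equation}\label{eq:nu}
\nu=\sum_{j\,:\ \mu_j\text{ reversed}}(-1)^j .
\end{equation}

\emph{C. Assumptions.} The first two assumptions are in force throughout the paper.

\begin{assumption}[Unperturbed design and bound]\label{as:1}
a) There are a smooth, proper, positive definite $V_1:\R^{n-1}\to\R$ and a smooth $\psi_1:\R^{n-1}\to\R$ such that $\psi_1(0)=0$, $A+b\,\partial\psi_1(0)$ is Hurwitz, and $\partial V_1(x_1)f_1(x_1,\psi_1(x_1))<0$ for $x_1\neq0$.

b) There is a continuous $\Psi$ with $|h_1(x,u)|\le\Psi(x)$ for all $(x,u)$.
\end{assumption}

\begin{assumption}[Linearization]\label{as:2}
The pair $(F,G_1)$ is stabilizable.
\end{assumption}

A \emph{local controller} is a smooth $\varphi_\ell$ with $\varphi_\ell(0)=0$ and $F+G_1\partial\varphi_\ell(0)$ Hurwitz. A \emph{backstepping controller} is a smooth $\varphi_g$ such that, for some $K_V>0$, the function
\[
V(x)=V_1(x_1)+K_Vz^2,\qquad z=x_2-\psi_1(x_1),
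\]
has a negative derivative along both $f^0(x,\varphi_g(x))$ and $f^1(x,\varphi_g(x))$ outside a compact set. Up to smoothing, the controller constructed for \cite[Proposition~1]{SAP} is of this kind, because the bounds it uses remain true when $h_1$ is replaced by $0$. A feedback \emph{unites} $\varphi_\ell$ and $\varphi_g$ if it is a global stabilizer equal to $\varphi_\ell$ near the origin and to $\varphi_g$ outside a compact set.

The last two assumptions serve only for the negative results.

\begin{assumption}[Equilibria]\label{as:3}
The set $\bE=\{x:f_1(x)=0\}$ has no compact connected component.
\end{assumption}

\begin{assumption}[Domination at infinity]\label{as:4}
For all $x_1$ outside a compact set, $x=(x_1,\psi_1(x_1))$ and all $u$, we have $\partial V_1(x_1)\,(f_1(x)+h_1(x,u))<0$.
\end{assumption}

Assumption~\ref{as:4} follows from items a) and b) of \cite[Assumption~2]{SAP}.

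\section{Results}\label{sec:results}

The first result says that, on a compact set avoiding the origin, the size $\lambda$ of the perturbation can be used as if it were a second input.

\begin{proposition}\label{prop:relax}
Let Assumption~\ref{as:1}b) hold. Let $k$ be smooth and let $\lambda$ be a cutoff equal to $1$ outside a compact set $\bS\subset\R^n\setminus\{0\}$. Suppose that $f^{\lambda(x)}(x,k(x))$ has a Lyapunov function $W$. Then \eqref{eq:sys} has a smooth global stabilizer equal to $k$ outside $\bS$, with a Lyapunov function that equals $W$ outside $\bS$ and is uniformly as close to $W$ as desired.
\end{proposition}

The perturbation can thus be switched off except near the origin. The index governs the passage from $\lambda=0$ back to $\lambda=1$.

\begin{theorem}\label{th:yes}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $\nu=0$, and let $\varphi_\ell$ be a local controller.

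a) There is a smooth global stabilizer equal to $\varphi_\ell$ near the origin.

b) For every backstepping controller $\varphi_g$, a smooth feedback unites $\varphi_\ell$ and $\varphi_g$.
\end{theorem}

\begin{theorem}\label{th:no}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $\nu$ be odd. Then no continuous feedback unites a local controller and a backstepping controller.
\end{theorem}

If $r\le2$, then $|\nu|\le1$, and the two theorems cover all cases.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $r\le2$, as is the case when $n\le3$. A local controller and a backstepping controller can be united by a continuous feedback if and only if the number of reversed eigenvalues is even. The feedback can then be taken smooth.
\end{corollary}

In the plane, the obstruction persists when no behavior is prescribed at the origin or at infinity.

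\begin{theorem}\label{th:plane}
Let $n=2$ and let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:4} hold. If $A>0$ and $1+Ac/b<0$, then \eqref{eq:sys} has no continuous global stabilizer. Otherwise it has a smooth one.
\end{theorem}

\begin{remark}\label{rem:hybrid}
A hybrid solution exists for every $\nu$. Multiply $h_1$ by a cutoff that vanishes near the origin and equals $1$ outside a small ball. The new system has $c=0$, so Theorem~\ref{th:yes} applies to it. The resulting feedback steers every solution of \eqref{eq:sys} to the ball, where the hysteresis of \cite{Prieur,SAP} hands over to $\varphi_\ell$.
\end{remark}

\section{A method to join two linear controllers}\label{sec:linear}

Let $K_0$ and $K_1$ be rows such that $M_0=F+G_0K_0$ and $M_1=F+G_1K_1$ are Hurwitz. We compare two paths from $M_0$ to $M_1$.

The first respects the structure of the system. Let $K_t=(1-t)K_0+tK_1$. By row operations, $\det(F+G_\lambda K_t)$ does not depend on $\lambda$ and is affine in $t$. Its sign is $(-1)^n$ at $t=0$ and at $t=1$. Hence
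\begin{equation}\label{eq:inv}
F+G_\lambda K_t\ \text{ is invertible for all }(\lambda,t)\in[0,1]^2 .
\end{equation}
We set $N_t=F+G_tK_t$. These matrices need not be Hurwitz.

The second path preserves stability but treats $G_0$ and $G_1$ as independent input directions. Choose $Q_i>0$ with $M_iQ_i+Q_iM_i^T<0$, and let
\[
M_t=\big((1-t)M_0Q_0+tM_1Q_1\big)\big((1-t)Q_0+tQ_1\big)^{-1}.
\]
Each $M_t$ is Hurwitz, and the range of $M_t-F$ lies in $\G=\operatorname{span}\{G_0,G_1\}$.

The matrices $D_t=N_tM_t^{-1}$ form a loop based at $I$. They preserve $\G$ and induce the identity on $\R^n/\G$. If $c\ne0$, then $\G$ is a plane, and loops in $GL^+(\G)$ are classified by their winding number.

\begin{proposition}\label{prop:index}
If $c\neq0$, the winding number of $t\mapsto D_t|_\G$ is $\pm\nu$.
\end{proposition}

\begin{proposition}\label{prop:linear}
If $\nu=0$, there are a smooth $k$, a cutoff $\lambda$ and a Lyapunov function $W$ of $Fx+G_{\lambda(x)}k(x)$ such that $(k,\lambda)=(K_1x,1)$ near the origin, $(k,\lambda)=(K_0x,0)$ outside a ball, and $W$ is a quadratic form on each of these two regions.
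\end{proposition}

\section{Illustration}\label{sec:illustration}

\subsection{A planar system}

The example of \cite{SAP}, in which we allow any $\theta\in\R$, is
\[
\dot x_1=x_1+x_2+\theta\,[x_1^2+(1+x_1)\sin u],\qquad \dot x_2=u .
\]
Take $V_1=x_1^2/2$ and $\psi_1=-(1+L)x_1-\theta x_1^2$ with $L>|\theta|$. On the graph of $\psi_1$ we have $\dot V_1=-Lx_1^2+\theta x_1(1+x_1)\sin u$, so Assumptions~\ref{as:1} and~\ref{as:4} hold. Since $A=b=1$ and $c=\theta$, Assumption~\ref{as:2} holds for $\theta\ne-1$. By Theorem~\ref{th:plane}, there is a smooth global stabilizer for every $\theta>-1$, which includes the whole range $\theta>0$ of \cite{SAP}. For $\theta<-1$ there is no continuous one, although the linearization is controllable and a hybrid stabilizer exists.

\subsection{Two reversals that cancel}

Consider, with $n=3$,
\[
\dot x_1=\begin{bmatrix}1&0\\0&2\end{bmatrix}x_1+\begin{bmatrix}1\\1\end{bmatrix}(x_2+\theta\sin u),\qquad\dot x_2=u .
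\]
A linear $\psi_1$ and a quadratic $V_1$ satisfy Assumption~\ref{as:1} and the bounds of \cite{SAP}, so backstepping controllers exist. The set $\bE$ is a line, and the numbers $1+\mu_jw_jc$ are $1+2\theta$ and $1+\theta$. By Corollary~\ref{cor}, the controllers can be united for $\theta>-1/2$, cannot be united for $-1<\theta<-1/2$, and can be united again for $\theta<-1$.

\section{Proofs}\label{sec:proofs}

We write $h_1(x,u)=uB(x,u)$, where $B$ is smooth and $B(0,0)=c$. By Assumption~\ref{as:1}b), $B$ is bounded on $\bS\times\R$ for every compact $\bS$.

We also use the classical controller of the unperturbed system. Write $f_1(x)=f_1(x_1,\psi_1(x_1))+z\tilde f(x)$ with $\tilde f$ smooth, and let
\[
\varphi_b=\partial\psi_1\,f_1-\partial V_1\,\tilde f/(2K_V)-Lz,\qquad L>0 .
\]
Here $K_V$ is the constant of $\varphi_g$ if one is given, and $K_V=1$ otherwise. Then $V$ is a Lyapunov function of $f^0(x,\varphi_b(x))$. In the coordinates $(x_1,z)$, the linearization of this field has diagonal blocks $A+b\,\partial\psi_1(0)$ and $-L$, and its other blocks do not depend on $L$. We fix $L$ so large that it is Hurwitz. Section~\ref{sec:linear} is applied with $K_0=\partial\varphi_b(0)$ and $K_1=\partial\varphi_\ell(0)$.

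\subsection{Proof of Proposition~\ref{prop:relax}}

We need an averaging lemma in which the fast variable is a function of the state.

\begin{lemma}\label{lem:osc}
Let $W$ be a Lyapunov function of a smooth field $\bar X$, let $\bS\subset\R^n\setminus\{0\}$ be compact, and let $\phi$ be a row vector. Let $X(x,s)$ and $Y(x,s)$ be smooth fields, periodic in $s$, such that $Y$ has zero mean, $Y=0$ for $x\notin\bS$, and
\begin{equation}\label{eq:osc}
X(x,s)=\bar X(x)+\big(\phi X(x,s)\big)Y(x,s).
\end{equation}
For small $\varepsilon>0$, the field $X(x,\phi x/\varepsilon)$ has a Lyapunov function that equals $W$ outside $\bS$ and differs from $W$ by $O(\varepsilon)$.
\end{lemma}

\begin{proof}
The function $w(x,s)=\partial W(x)\int_0^sY(x,s')\,ds'$ is periodic in $s$ and vanishes for $x\notin\bS$. Let $W_\varepsilon(x)=W(x)-\varepsilon w(x,\phi x/\varepsilon)$. Its derivative along $X(x,\phi x/\varepsilon)$ is
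\[
\partial W\,X-(\partial W\,Y)(\phi X)-\varepsilon\,\partial_xw\,X=L_{\bar X}W-\varepsilon\,\partial_xw\,X .
\]
On $\bS$, both $W$ and $-L_{\bar X}W$ have a positive minimum, while $w$ and $\partial_xw\,X$ are bounded. The claim follows.
\end{proof}

To prove the proposition, let $0<\eta<1$. Take a smooth periodic $\beta\ge0$ of mean one that vanishes on $[\eta,1]$, and set
\[
\tau(x,s)=\eta+(1-\eta)\Big[\int_{s-\lambda(x)}^{s}\beta(s')\,ds'+(1-\lambda(x))\beta(s)\Big].
\]
This function is smooth and positive, has mean one in $s$, and equals $1$ where $\lambda=1$. Moreover $\tau=1$ for $\eta\le s\le\lambda$, and $\tau=\eta$ for $\lambda+\eta\le s\le1$. The remaining $s\in[0,1]$ form a set of measure at most $2\eta$.

Let $\bar B(x)$ be the mean of $B(x,k/\tau)$. The quantity $kB(x,k/\tau)=\tau h_1(x,k/\tau)$ is bounded on $\bS$ independently of $\eta$. It equals $h_1(x,k)$ where $\tau=1$ and has norm at most $\eta\Psi(x)$ where $\tau=\eta$. Hence $k\bar B=\lambda h_1(x,k)+O(\eta)$ uniformly on $\bS$, with no error outside $\bS$. For small $\eta$, $W$ is therefore a Lyapunov function of $\bar X=(f_1+k\bar B,k)$.

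Now take $\phi x=x_2$ and
\[
X=f^1(x,k/\tau),\qquad Y=\big(B(x,k/\tau),1\big)-\tau\,(\bar B,1).
\]
Then $Y$ has zero mean and vanishes outside $\bS$. Since $\phi X=k/\tau$, identity \eqref{eq:osc} holds. By Lemma~\ref{lem:osc}, the required feedback is
$\varphi(x)=k(x)/\tau(x,x_2/\varepsilon)$ for small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{th:yes}}

Let $k^*$, $\lambda^*$, $W^*$ be given by Proposition~\ref{prop:linear}, and let $X^*$ be the corresponding field. For small $\delta>0$, define
\[
\lambda(x)=\lambda^*(x/\delta),\qquad
k(x)=\delta k^*(x/\delta)+\lambda\,(\varphi_\ell-K_1x)+(1-\lambda)(\varphi_b-K_0x).
\]
Then $(k,\lambda)=(\varphi_\ell,1)$ near the origin, and $(k,\lambda)=(\varphi_b,0)$ outside a ball of radius $O(\delta)$. On the unit ball, uniformly in $\delta$, we have $k=O(|x|)$ and
\[
f^{\lambda}(x,k)=\delta X^*(x/\delta)+O(|x|^2).
\]
The function $\delta^2W^*(x/\delta)$ and the opposite of its derivative along $\delta X^*(x/\delta)$ are comparable to $|x|^2$, and its gradient is $O(|x|)$, all uniformly in $\delta$. So the origin is asymptotically stable for $f^\lambda(x,k)$, with a basin containing a ball that does not depend on $\delta$. For small $\delta$, the field equals $f^0(x,\varphi_b)$ outside this ball, so every solution reaches it. Thus $f^\lambda(x,k)$ is globally asymptotically stable.

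b) Take $v_0$ so large that, on $\{V\ge v_0\}$, we have $(k,\lambda)=(\varphi_b,0)$ and the two inequalities for $\varphi_g$ hold. In $\{v_0<V<v_0+1\}$, pass from $\varphi_b$ to $\varphi_g$ by a smooth convex combination, keeping $\lambda=0$. In $\{v_0+1<V<v_0+2\}$, raise $\lambda$ to $1$, keeping $k=\varphi_g$. Use $(\varphi_g,1)$ beyond. As $f^0$ is affine in $u$ and $f^\lambda$ is affine in $\lambda$, the derivative of $V$ is negative on $\{V\ge v_0\}$, and global asymptotic stability is preserved. Now $\lambda=1$ outside a compact subset of $\R^n\setminus\{0\}$, and Proposition~\ref{prop:relax} gives the uniting feedback.

a) Let $(k_0,\lambda_0)$ be the pair $(k,\lambda)$ before the modification made in b), and let $W_0$ be a Lyapunov function of its field. We may assume that $\lambda_0=0$ for $|x|\ge1$. For $j\ge1$, let $\lambda_j$ be a cutoff equal to $1$ for $|x|\le j$ and to $0$ for $|x|\ge j+1$. For $j\ge0$, the cutoff $\kappa_j=\lambda_j+1-\lambda_{j+2}$ satisfies $\kappa_j\lambda_{j+1}=\lambda_j$. It equals $1$ near the origin and outside the shell $\{j\le|x|\le j+3\}$.

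Suppose that $f^{\lambda_j}(x,k_j)$ has a Lyapunov function $W_j$. Apply Proposition~\ref{prop:relax} with $\lambda_{j+1}h_1$ in place of $h_1$ and $\kappa_j$ in place of $\lambda$. We obtain $k_{j+1}$ and a Lyapunov function $W_{j+1}$ of $f^{\lambda_{j+1}}(x,k_{j+1})$, with $|W_{j+1}-W_j|\le2^{-j}$. Nothing changes near the origin or outside the shell. The sequences are therefore eventually constant on each compact set. Their limits are a smooth feedback, equal to $\varphi_\ell$ near the origin, and a Lyapunov function of the closed loop, which is proper because it is at least $W_0-2$. \qed

\subsection{Proof of Theorem~\ref{th:no}}

Suppose that $\varphi$ unites $\varphi_\ell$ and $\varphi_g$. It is smooth outside a compact subset of $\R^n\setminus\{0\}$. A uniformly small change on such a set preserves a Lyapunov function, so we may assume that $\varphi$ is smooth. Let
\[
X_t(x)=\begin{cases}f^0\big(x,(1-2t)\varphi_b(x)+2t\varphi(x)\big),&0\le t\le1/2,\\ f^{2t-1}(x,\varphi(x)),&1/2\le t\le1.\end{cases}
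\]
There is $v_0$ such that $L_{X_t}V<0$ on $\{V\ge v_0\}$ for all $t$. The Jacobians $\partial X_t(0)$ are invertible by \eqref{eq:inv}, so there is a ball in which every $X_t$ vanishes only at the origin.

\emph{No $X_t$ has another zero.} On $\bE\setminus\{0\}$, neither $\varphi$ nor $\varphi_b$ vanishes, since $X_1$ and $X_0$ have no equilibrium there. A zero of $X_t$ requires a zero input, hence $h_1=0$ and $x\in\bE$. This settles $t\ge1/2$. For $t\le1/2$, the nonzero equilibria of the $X_t$ form the set $\{x\in\bE:\varphi\varphi_b<0\}$, which is open and closed in $\bE\setminus\{0\}$ and avoids a ball around the origin. It is contained in $\{V<v_0\}$. So it is a compact union of components of $\bE$, and it is empty by Assumption~\ref{as:3}.

\emph{A contractible loop.} Let $\Phi^t_\tau$, $\tau\ge0$, be the flow of $X_t$. Choose $\rho_0$ with $\{V\le v_0\}\subset\{|x|<\rho_0\}$. Consider the pairs $(t,x)$ for which
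\[
|x|=\rho_0,\qquad\text{or}\qquad t\in\{0,1\}\ \text{ and }\ 0<|x|\le\rho_0 .
\]
For these pairs $\Phi^t_\tau(x)\ne x$ for all $\tau>0$, and there is a common $T$ with $|\Phi_\tau^t(x)|<|x|$ for $\tau\ge T$. In the first case this follows from the decrease of $V$. In the second it follows from global asymptotic and local exponential stability.

Let $\chi$ be a cutoff equal to $1$ on $[0,T]$, with $\chi(T+1)=0$. For $(t,\rho,\tau)$ in the box $[0,1]\times[0,\rho_0]\times[0,T+1]$, consider the map
\[
\mathbb S^{n-1}\ni y\longmapsto\frac{\chi(\tau)\Phi^t_\tau(\rho y)-\rho y}{\rho\tau},
\]
extended by continuity to $\rho=0$ and to $\tau=0$. At $\tau=0$ it is $X_t(\rho y)/\rho$, and at $\tau=T+1$ it is $-y/(T+1)$. At $\rho=0$ and $t\in\{0,1\}$ it is given by the Hurwitz matrix $(\chi(\tau)e^{\tau M_t}-I)/\tau$. Hence, on the five closed faces other than $\rho=0$, it belongs to the space $\mathcal X$ of continuous maps $\mathbb S^{n-1}\to\R^n\setminus\{0\}$. The boundary of the face $\rho=0$ is therefore a contractible loop in $\mathcal X$.

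\emph{The class of this loop.} The loop consists of the path $\partial X_t(0)$, closed by a path of Hurwitz matrices. By \eqref{eq:inv}, the first path can be deformed into $N_t=D_tM_t$. The Hurwitz matrices are star-shaped about $-I$, so the second can be deformed into $M_t$ run backwards. Contracting the path $M_t$ to $-I$ turns the loop into $-D_t$. Thus $D_t$ is contractible in $\mathcal X$.

As $\nu$ is odd, $c\ne0$. By its block triangular form and Proposition~\ref{prop:index}, $D_t$ is homotopic to the rotation of a plane by the angle $\pm2\pi\nu t$. The Hopf construction is defined on homotopy classes of maps $\mathbb S^1\times\mathbb S^{n-1}\to\mathbb S^{n-1}$. It sends this loop of rotations to $\pm\nu$ times the generator of $\pi_{n+1}(\mathbb S^n)$, and a constant loop to zero \cite{Whitehead}. This group is $\mathbb Z$ for $n=2$ and $\mathbb Z/2$ for $n\ge3$. So $D_t$ is not contractible in $\mathcal X$, a contradiction. \qed

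\begin{remark}
By \eqref{eq:inv}, $\varphi_\ell$ and $\varphi_b$ have the same sign on $\bE\setminus\{0\}$ near the origin. By the decrease of $V$, so do $\varphi_g$ and $\varphi_b$ near infinity. Interpolating through $\varphi_b$ therefore always joins $\varphi_\ell$ to $\varphi_g$ without creating an equilibrium.
\end{remark}

\subsection{Proof of Theorem~\ref{th:plane}}

If the two inequalities do not both hold, then $\nu=0$ and Theorem~\ref{th:yes} applies. Assume that they hold and that $\varphi$ is a continuous global stabilizer, so that $\varphi(0)=0$. Changing the signs of $x_2$ and $u$ if necessary, we have $b>0$, $b+Ac<0$ and $\psi_1'(0)<0$.

We work in the coordinates $(x_1,z)$, and still denote points by $x$. The closed loop is
\[
X=(f_1+h_1)\,d+\varphi\cdot(0,1),\qquad d(x)=(1,-\psi_1'(x_1)).
\]
Let $\omega(x)\in(-\pi/2,\pi/2)$ be the angle of $d(x)$. At the origin, $\omega>0$, $\partial f_1\,d=A$ and $\partial_zf_1=b$. Choose a disc $\bN$ centered at the origin such that $\bN\cap\{f_1>0\}$ is path connected and, for all $x,x'\in\bN$,
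\begin{equation}\label{eq:disc}
\omega(x)>0,\qquad\partial f_1(x)\,d(x')>0,\qquad(\partial f_1\,d)(x)\,B(x,\varphi(x))+\partial_zf_1(x)<0 .
\end{equation}

Let $W$ be a Lyapunov function of $X$, and let $\Phi_\tau$ be the flow of $-\nabla W$. Deform $X$ linearly into $-\nabla W$, and then into $-x$ through $(1+1/\tau)(\Phi_\tau(x)-x)$, $0<\tau<\infty$. This homotopy does not vanish for $x\ne0$. Each of its vectors either decreases $W$ to first order or points to a place where $W$ is smaller. Hence:
\begin{quote}
$(*)$ if $W(x+sv)>W(x)$ for all $s>0$, the homotopy at $x$ never points in the direction $v$.
\end{quote}

Let $x^-$ be the leftmost point of the axis $z=0$ in a large sublevel set of $W$. Let $x^+$ maximize $f_1$ on a sublevel set $\{W\le\epsilon\}\subset\bN$, with $\epsilon>0$. Then $f_1(x^+)>0$. By Assumption~\ref{as:1}a), $f_1>0$ on the negative axis. So there is a path in $\{f_1>0\}$ that follows this axis from $x^-$ into $\bN$ and then goes to $x^+$ inside $\bN$. Along it, let $\vartheta$ be the continuous angle of $-x$, equal to $0$ at $x^-$. Lifting the homotopy from $\vartheta$ gives a continuous angle $\alpha$ of $X$ along the path.

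At $x^-$, property $(*)$ with $v=(-1,0)$ gives $|\alpha|<\pi$. Assumption~\ref{as:4} gives $\dot x_1>0$ there, so $|\alpha|<\pi/2$ and $\alpha-\omega>-\pi$.

Let $d^+=d(x^+)$ and $J=(\omega(x^+)-2\pi,\omega(x^+))$, an interval containing $0$. By \eqref{eq:disc}, $f_1$ increases in the direction $d^+$ throughout $\bN$. Hence $-x$ never points in this direction on $\bN\cap\{f_1>0\}$, and $\vartheta(x^+)\in J$. For the same reason, $(*)$ applies at $x^+$ with $v=d^+$, so $\alpha(x^+)\in J$. Since $X$ points into the sublevel set on which $x^+$ maximizes $f_1$, we have at $x^+$
\[
0\ge\partial f_1\,X=(\partial f_1\,d)\,f_1+\big[(\partial f_1\,d)B+\partial_zf_1\big]\varphi .
\]
By \eqref{eq:disc}, $\varphi(x^+)>0$. As $\sin(\alpha-\omega)$ has the sign of $\det(d,X)=\varphi$, we get $\alpha-\omega<-\pi$ at $x^+$.

Thus $\alpha-\omega=-\pi$ somewhere on the path. There $X$ is a negative multiple of $d$, so $\varphi=0$, $h_1=0$ and $f_1<0$. This is a contradiction. \qed

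\subsection{Proof of Proposition~\ref{prop:index}}

Let $\bar c=G_1-G_0=(c,0)$. Let $\ell_t$ be the linear form on $\G$ with $\ell_t\bar c=1$ and $\ell_tG_0=-t$, so that $\ell_tG_t=0$. On the square $\Sigma=[0,1]\times[0,\infty]$, define the linear form
\begin{equation}\label{eq:R}
R(t,s)=\ell_t\,(s-F)(s-M_0)^{-1}\big|_\G=\ell_t\big(I+G_0K_0(s-M_0)^{-1}\big)\big|_\G .
\end{equation}
We compute its winding number around the boundary of $\Sigma$ in two ways.

First, $(s-M_0)(s-M_t)^{-1}$ restricts to an automorphism of $\G$ depending continuously on $(t,s)\in\Sigma$. Composing with it does not change the winding number, and turns $R$ into $\ell_t(s-N_t)(s-M_t)^{-1}|_\G$. This form equals $\ell_t$ on the sides $t=0$, $t=1$ and $s=\infty$, and equals $\ell_tD_t$ on the side $s=0$. So $R$ does not vanish on the boundary, and its winding number is that of $D_t|_\G$ up to sign.

Second, the values of $R$ on the basis $(\bar c,G_0)$ are $(1-ta(s),-t\Delta(s))$, where
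\[
a(s)=K_0(s-M_0)^{-1}\bar c,\qquad\Delta(s)=\frac{s\det(s-A)}{\det(s-M_0)} .
\]
We have $a(\infty)=0$, and $a(0)=0$ because $K_0$ is the last row of $M_0$. So the first component is $1$ on all sides but $t=1$. On that side, for $0<s<\infty$, the second component vanishes exactly at the $\mu_j$. The row $(\mu_jw_j,1)$ annihilates $(\mu_j-F)(\mu_j-M_0)^{-1}\bar c=\bar c+a(\mu_j)G_0$, which gives $1-a(\mu_j)=1+\mu_jw_jc$. The boundary curve thus meets the negative horizontal axis exactly at the reversed eigenvalues. The sign of $\Delta(s)$ is $(-1)^{\#\{j:\mu_j>s\}}$, so the signed number of crossings is $\pm\nu$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

We begin with a standard observation. Let $H_t$, $t\in[0,1]$, be a smooth path of Hurwitz matrices, and let $H_t^TP_t+P_tH_t=-I$. Take a cutoff $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set $\lambda(x)=\chi(\varepsilon\log|x|)$. Since $|\partial\lambda|=O(\varepsilon/|x|)$, for small $\varepsilon>0$
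\begin{equation}\label{eq:slow}
x^TP_{\lambda(x)}x\ \text{ is a Lyapunov function of }\ H_{\lambda(x)}x .
\end{equation}
If $c=0$, the choice $H_t=M_t$ proves the proposition. Let $c\neq0$, and identify the plane $\G$ with $\mathbb C$. The set
\[
\Pi=\{x:Fx\in\G\}=M_0^{-1}\G
\]
is also a plane. Steps 1 and 2 construct $k$, $\lambda$ and a smooth, proper, positive definite $W$, all of the required form near the origin and near infinity, with the following property.
\begin{quote}
(P) The set of $x\ne0$ at which $\partial W\,(Fx+G_\lambda k)\ge0$ is a compact subset of $\R^n\setminus\Pi$. At each of its points, $\partial W$ is negative on some vector of $Fx+\G$.
\end{quote}
Step 3 removes this set.

\medskip\textsc{Step 1: the case $\Pi\cap\G=\{0\}$.}
Apply \eqref{eq:slow} to $M_t$, obtaining $\lambda$, the field $X=M_\lambda x$ and a Lyapunov function $W'$. Let $k=K_\lambda x$, so that $Fx+G_\lambda k=D_\lambda X$. On $\Pi\setminus\{0\}$, both $X$ and $D_\lambda X$ are nonzero elements of $\G=\mathbb C$. Their ratio equals $1$ near the origin and near infinity. By Proposition~\ref{prop:index}, its winding number along each ray is zero. Hence $D_\lambda X=e^{\zeta}X$ on $\Pi$, where $\zeta:\Pi\to\mathbb C$ is smooth with compact support in $\Pi\setminus\{0\}$.

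Write $x=p+\xi+y$ with $p\in\Pi$, $\xi\in\G$ and $y$ in a fixed complement of $\Pi\oplus\G$. On $\Pi\setminus\{0\}$ we have $\partial W'|_\G\ne0$, because $X\in\G$. For small $\delta>0$, the same is true on
\[
\mathbf U=\{x:\ p\in\operatorname{supp}\zeta,\ |\xi|^2+|y|^2\le\delta\}.
\]
Take a cutoff $\chi_0$ with $\chi_0(0)=1$ that vanishes on $[\delta,\infty)$, and let
\[
\Theta(x)=p+\exp\!\big(-i\,\chi_0(|\xi|^2+|y|^2)\operatorname{Im}\zeta(p)\big)\,\xi+y,\qquad W=W'\circ\Theta .
\]
The diffeomorphism $\Theta$ preserves $\mathbf U$ and every plane $x+\G$, and is the identity outside $\mathbf U$. So $\partial W|_\G\neq0$ on $\mathbf U$, while $\partial W\,X<0$ at the other nonzero points. On $\Pi\setminus\{0\}$ we have $\partial W\,D_\lambda X=e^{\operatorname{Re}\zeta}\,\partial W'X<0$. This gives (P).

\medskip\textsc{Step 2: the case $\Pi\cap\G\ne\{0\}$.}
For a row $m$ vanishing on $\G$, the matrix $F_m=(I+\bar c\,m)F$ agrees with $F$ on $\Pi$. It suffices to find a smooth path $m(t)$ of such rows, with $m(0)=m(1)=0$, for which every pair $(F_{m(t)},G_t)$ is stabilizable. Indeed, the conditions
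\[
Q>0,\qquad F_{m(t)}Q+G_tZ+(F_{m(t)}Q+G_tZ)^T<0
\]
are convex in $(Q,Z)$ and open in $t$. A partition of unity then gives smooth gains $\tilde K_t=Z_tQ_t^{-1}$, from $K_0$ to $K_1$, with $H_t=F_{m(t)}+G_t\tilde K_t$ Hurwitz. Now \eqref{eq:slow} and $k=\tilde K_\lambda x$ give (P).

Suppose that $(F_m,G_t)$ is not stabilizable. There are $s$ with $\operatorname{Re}s\ge0$ and a complex row $w\neq0$ such that $wF_m=sw$ and $wG_t=0$. If $w\bar c=0$, then $wM_0=sw$, which is impossible. So we may assume $w|_\G=\ell_t$, and then $w(s-F)=mF$. Here $s\neq0$, because $\bar c$ lies in the range $\R^{n-1}\times\{0\}$ of $F$ and $(w+m)\bar c=1$. Let $g\ne0$ belong to $\Pi\cap\G$. Then $Fg=\gamma\bar c$ for some $\gamma\in\R$. Applying $w(s-F)=mF$ to $g$, and to $(s-M_0)^{-1}\G$ with the help of $mF=mM_0$, we obtain
\begin{equation}\label{eq:bad}
s\,\ell_tg=\gamma,\qquad\text{and, if $s$ is real,}\qquad R(t,s)=s\,m(s-M_0)^{-1}\big|_\G .
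\end{equation}

\emph{i. Some such $g$ has $\gamma=0$.} By \eqref{eq:bad}, stabilizability can fail only at the value $t^*$, if any, for which $G_{t^*}$ is parallel to $g$. If there is none in $(0,1)$, take $m\equiv0$. Otherwise $FG_{t^*}=0$, that is, $b=-t^*Ac$. As $(A,b)$ is stabilizable, $A$ is invertible and $(A,c)$ is stabilizable. Also $1+\mu_jw_jc=1-1/t^*<0$ for all $j$, so $\nu=0$ means that $r$ is even, and $\det(-A)>0$. Since $c\ne0$, pole placement gives a row $m'$ such that $A+c\,m'A$ is Hurwitz and has the same determinant as $A$. Then $m'c=0$, so $m^*=(m',0)$ vanishes on $\G$. The matrix $F_{m^*}$ has no nonzero eigenvalue with $\operatorname{Re}s\ge0$. Any path with $m(0)=m(1)=0$ and $m(t^*)=m^*$ is suitable.

\emph{ii. No such $g$ has $\gamma=0$.} Then $\Pi\cap\G$ is a line, and we choose $g$ with $\gamma=1$. By \eqref{eq:bad}, failure requires $\ell_tg>0$ and $s=s(t):=1/(\ell_tg)$. If $\ell_tg\le0$ on $[0,1]$, take $m\equiv0$. Otherwise $J=\{t\in[0,1]:\ell_tg\ge0\}$ is an interval, and $\Gamma=\{(t,s(t)):t\in J\}$ is an arc in $\Sigma$ that meets the boundary exactly at its two ends.

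The vector $g_s=(s-M_0)g/(1+s)$ lies in $\G\setminus\{0\}$ and is continuous on $[0,\infty]$. Consider the components of $R$ in the basis $(g_s,ig_s)$ of $\G$:
\[
R_1=Rg_s=\frac{s\,\ell_tg-1}{1+s},\qquad R_2=R(ig_s).
\]
The function $R_1$ vanishes exactly on $\Gamma$ and has opposite signs on its two sides. By the proof of Proposition~\ref{prop:index}, the winding number of $(R_1,R_2)$ around the boundary of $\Sigma$ is zero. So $R_2$ has the same sign at both ends of $\Gamma$. Replacing $i$ by $-i$ if necessary, we may take it positive.

For $0<s<\infty$, the vector $y(s)=s(s-M_0)^{-1}(ig_s)$ is not in $\G$. Otherwise $(s-M_0)^{-1}$ would preserve $\G$, and $\G\subset\Pi$. Hence the inequality
\[
m(t)\,y(s(t))<R_2(t,s(t)),
\]
which is convex in $m(t)$, can be satisfied near each interior point of $J$. It holds with $m=0$ near the ends of $J$. A partition of unity gives a smooth solution supported in the interior of $J$, and this path excludes \eqref{eq:bad}.

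\medskip\textsc{Step 3: removal of the second input direction.}
The half-spaces $\{\phi Fx>0\}$, where $\phi$ ranges over the rows vanishing on $\G$, cover $\R^n\setminus\Pi$. Also $(G_\lambda,\bar c)$ is a basis of $\G$. By (P) and a partition of unity, after a change of $k$ on a compact subset of $\R^n\setminus\Pi$, the function $W$ is a Lyapunov function of a field
\[
\bar X=Fx+G_0k+\bar c\,(\lambda k+v_1+\dots+v_q).
\]
Here each $v_j$ is smooth, with compact support in one of these half-spaces, say $\{\phi_jFx>0\}$. We show how to eliminate $v_1$.

Take cutoffs $\chi_1$, $\chi_2$ with compact support in $\{\phi_1Fx>0\}$, such that $\chi_1=1$ on $\operatorname{supp}v_1$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$. Take three periodic cutoffs $\tilde\beta_1,\tilde\beta_2,\tilde\beta_3$ with disjoint supports, and smooth periodic functions $\beta_i$ of mean one with $\tilde\beta_i=1$ on $\operatorname{supp}\beta_i$. Define, as functions of $(x,s)$,
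\begin{gather*}
\sigma=1-\chi_2+\chi_2\beta_1(s),\qquad k'=\sigma k+v_1\big(\beta_2(s)-\beta_3(s)\big),\\
\lambda'=\lambda+\chi_1\big[(1-\lambda)\tilde\beta_2(s)-\lambda\tilde\beta_3(s)\big].
\end{gather*}
Then $\lambda'\in[0,1]$, $(\lambda'-\lambda)\sigma=0$ and $\lambda'k'=\sigma\lambda k+v_1\beta_2$. Consequently the field
\[
X(x,s)=Fx+G_0k'+\bar c\,(\lambda'k'+\sigma v_2+\dots+\sigma v_q)
\]
has mean $\bar X$, and it equals $\bar X$ outside $\operatorname{supp}\chi_2$. On this support $\phi_1X=\phi_1Fx>0$, so Lemma~\ref{lem:osc} applies with $Y=(X-\bar X)/(\phi_1Fx)$. Substituting $s=\phi_1x/\varepsilon$ gives a field of the same form as $\bar X$, with a Lyapunov function and with $q-1$ terms $v_j$ whose supports have not grown. All changes take place in a compact subset of $\R^n\setminus\{0\}$. After $q$ steps the field is $Fx+G_\lambda k$, as required. \qed

\section{Conclusion}\label{sec:conclusion}

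Under Assumptions~\ref{as:1} and~\ref{as:2}, a perturbation of index zero does not prevent smooth static global stabilization, whatever its size. An odd index prevents the continuous uniting of the two controllers under Assumption~\ref{as:3}, and prevents continuous global stabilization altogether in the plane under Assumption~\ref{as:4}.

We have not decided the case of an even nonzero index, which first occurs for $n=4$, when $\mu_1$ and $\mu_3$ are reversed and $\mu_2$ is not. For $n\ge3$ and $\nu$ odd, Theorem~\ref{th:no} does not exclude global stabilizers with a different behavior at the origin or at infinity. Finally, the static feedback laws built here oscillate rapidly and we give no bound on their gain, so a hysteresis may remain the better implementation even where it is not necessary.

\end{document}
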